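# Plans versus Execution in Receding Horizon Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Receding horizon inverse reinforcement learning (RHIRL) adjusts a state cost until the learner's $K$-step plans visit the same states as the expert. The learner, however, executes only the first step of each plan. This paper asks how much more often the trained learner can visit a state than the expert does. We answer the question for the exact, stationary form of RHIRL on a finite state space. In general the worst-case factor is $K$, even with three states. Time reversibility changes the answer. We show that the RHIRL update is a gradient field if and only if the uncontrolled dynamics is reversible, in which case it performs maximum entropy IRL on paths of $2K$ states. For lazy reversible dynamics with stationary distribution $\pi$, training converges for every expert of full support, and the worst-case factor is

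$$\Theta\Big(\sqrt{\min\{K,\ \log(1/\pi_{\min})\}}\Big).$$

The same factor bounds the learner's loss relative to the expert under every nonnegative state cost. No assumption is made on mixing times, realizability, or the size of the learned cost.

## 1 Introduction

Inverse reinforcement learning (IRL) owes much of its appeal to a simple guarantee. A learner that matches the expert's state distribution performs as well as the expert under every state cost [1]. Maximum entropy IRL obtains such a match by convex optimization [2], but it solves a full planning problem at each iteration. Xu, Gao and Hsu [3] proposed RHIRL to avoid this expense. At each time step, RHIRL plans $K$ steps ahead and updates the cost by comparing the planned states with a window of the demonstrations. It then executes one step and plans again.

This creates a gap between what is matched and what is done. All $K$ planned states enter the update, but $K-1$ of them are discarded. The learner might therefore pass the comparison by always intending to behave like the expert a little later. We ask: *when training stops, how far can execution exceed the expert's state distribution?*

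The trivial upper bound is a factor of $K$, and we show that it is sharp. It is the wrong answer, however, when motion can be undone, as for a random walk on an undirected map. We prove three results.

- **Convergence.** The update is a gradient field exactly when the uncontrolled dynamics is reversible. Its potential is then convex (Theorem 3.1).
- **A guarantee for execution.** On lazy reversible systems, the learner visits every state at most $O(\sqrt{\min\{K,\log(1/\pi_{\min})\}})$ times as often as the expert (Theorem 3.2). For lazy simple random walk on any connected $N$-vertex graph, this is $O(\sqrt{\log N})$ for every $K$.
- **Tightness.** These bounds are attained up to constants, even by optimal experts. The total variation error can also be at least $0.98$, so no guarantee of small additive error is possible (Theorem 4.1).

The square root has a physical explanation. To visit a state at the start of a plan but not later, the planner must be sensitive to the precise time remaining. A reversible system can keep time to relative precision $\delta$ only by spending entropy of order $\delta^{-2}$. The entropy available is of order $\log(1/\pi_{\min})$.

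## 2 Related Work

The analysis in [3] is conditional. If a local KL loss is below $\epsilon$ at each of $T$ steps, it bounds the total variation error by $T\sqrt{\epsilon/2}$. It does not say whether training converges or makes the loss small. Our bounds concern the fixed point of the update and do not assume a small loss.

Other work on IRL with limited lookahead fits the likelihood of the first action [4], studies the horizon as a regularizer [5], or characterizes identifiability for receding horizon linear-quadratic experts [6]. Han et al. [7] train a planner adversarially on its executed transitions. These works do not compare planned with executed occupancy. In economic model predictive control, it is known that a planner may postpone a move indefinitely [8], and performance bounds rest on turnpike or controllability assumptions [9].

Our planner is the finite-state form of path integral control [10, 11]. For simple random walks, closely related policies appear as local approximations of the maximal entropy walk [12]. The stationary law of a reversible walk biased by a function of its destination is standard; see, e.g., [13]. What we add is that averaging over the whole plan makes the learning rule a gradient.

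The main proof concerns near log-convexity in time, and its closest predecessor is due to Sağlam [14]. For a symmetric nonnegative matrix $S$ and nonnegative unit vectors $u,v$, he shows that $\langle u,S^kv\rangle$ is log-convex in steps of two up to a constant factor, unless it grows much faster than its past rate. Lemma B.2 uses his idea of combining forward and backward steps of a conditioned walk. Our application needs a defect as small as $\log(1/\pi_{\min})/K^2$ under an arbitrary potential. Lemma B.3 obtains it by a discrete argument inspired by thermodynamic uncertainty relations [15, 16]. A related square root appears in the $L^p$ analyticity angle of symmetric Markov semigroups [17].

## 3 Plans and Execution in RHIRL

### 3.1 Overview

Consider a system $x_{t+1}=f(x_t,v_t)$ on a finite set $\mathcal X$. Drawing $v_t$ from the planner's base distribution gives the *passive chain* $P$. We assume that $P$ is irreducible and aperiodic, with stationary distribution $\pi$.

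Let $g:\mathcal X\to\mathbb R$ be a state cost, measured in units of the planner's temperature. Put

$$d=e^{-g},\qquad A(x,y)=P(x,y)\,d(y),\qquad z_k=A^k\mathbf 1 .$$

The optimal control distribution used in [3] induces the following law on state sequences, which we call the *$k$-step plan* from $x_0$:

$$\Pr(x_1,\dots,x_k\mid x_0)=\frac1{z_k(x_0)}\prod_{i=1}^kA(x_{i-1},x_i). \tag{1}$$

The receding horizon controller executes the first step of the $K$-step plan. Its transition matrix is $P_K$, where

$$P_k(x,y)=A(x,y)\,z_{k-1}(y)/z_k(x).$$

Let $\nu$ be the stationary distribution of $P_K$. This is the *executed occupancy*. Draw $x_0\sim\nu$ and let $m_j$ be the law of the $j$th state of the $K$-step plan. The *planned occupancy* is

$$\bar m=\frac1K\sum_{j=1}^Km_j .$$

Let $\mu$ be the expert's stationary state distribution. RHIRL selects demonstration windows by time index, so each state in a window has law $\mu$. Its mean update for a tabular cost is therefore

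$$g\leftarrow g-\alpha\,(\mu-\bar m), \tag{2}$$

and training stops when $\bar m=\mu$. We omit the initial state of the window, which appears in both terms of the gradient formula of [3].

This model makes three idealizations. Expectations are exact. The task is long and learning is slow, so state distributions are stationary. The executed control is drawn from the plan, as in the analysis of [3], whereas the implementation there adds noise to the plan's mean.

We study the *execution ratio*

$$R=\max_x\ \nu(x)/\bar m(x).$$

At a fixed point, $R$ is the smallest number such that $\mathbb E_\nu\phi\le R\,\mathbb E_\mu\phi$ for every nonnegative state cost $\phi$. Since $m_1=\nu$, we always have $1\le R\le K$.

The chain $P$ is *reversible* if $\pi(x)P(x,y)$ is symmetric, and *lazy* if $P(x,x)\ge1/2$ for all $x$. We call it *positive* if it is reversible with nonnegative eigenvalues. Lazy reversible chains are positive. Throughout, $c$ and $C$ denote positive absolute constants.

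### 3.2 Gradient Structure

The update (2) treats the distribution of starting states as fixed, although it depends on $g$. It is therefore unclear whether (2) minimizes anything.

**Theorem 3.1.** *For every $K\ge1$, the map $g\mapsto\mu-\bar m$ is a gradient field if and only if $P$ is reversible. In that case it is the gradient of the convex function*

$$\Phi(g)=\mathbb E_\mu g+\frac1{2K}\log\mathbb E\exp\Big(-\sum_{i=1}^{2K}g(W_i)\Big),$$

*where $(W_i)$ is the stationary passive chain. If, in addition, $P$ is positive and $\mu$ has full support, then (2) has a unique fixed point up to an additive constant. For $0<\alpha\le1/(2K)$, the iteration converges to it linearly from every initialization.*

The function $\Phi$ is the maximum entropy IRL objective for paths of $2K$ states with a free starting state. The proof in Appendix A identifies $\nu$ with the marginal at the middle of such a path, and the plan with its second half. It yields

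$$m_j(x)=\frac{\pi(x)\,d(x)}{Z}\,z_{K-j}(x)\,z_{K-1+j}(x),\qquad 1\le j\le K, \tag{3}$$

with one normalizing constant $Z$ for all $j$. Thus training matches the average marginal of the path, while execution follows its middle marginal.

### 3.3 Analysis

Define

$$L=\max\Big\{1,\ \log\max_{x,y}\frac{P(x,y)}{\pi(y)}\Big\}\le\max\{1,\ \log(1/\pi_{\min})\}.$$

**Theorem 3.2.** *The following bounds hold for every cost $g$ and every horizon $K$.*

*(a) If $P$ is lazy and reversible, then $R\le C\sqrt{\min\{K,L\}}$.*

*(b) If $P$ is positive and $K\ge L^2$, then $R\le C\sqrt L$.*

By (3), a large ratio at $x$ requires $k\mapsto\log z_k(x)$ to bend sharply downward near $k=K$. The proof rules this out in three steps. First, this sequence is within $L/2$ of a convex sequence, and we may assume that it is within $O(L)$ of an affine one. Second, the final part of the plan then has total time asymmetry $O(L)$. Third, such a small asymmetry limits the downward curvature to $O(L/K^2)$. The terms of (3) consequently remain comparable to the first for about $K/\sqrt L$ steps. Appendix B gives the full proof.

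**Corollary 3.3.** *Let $P$ be lazy and reversible, and let $\mu$ have full support. At the limit of (2), every $\phi:\mathcal X\to[0,\infty)$ satisfies*

$$\mathbb E_\nu\phi\le C\sqrt{\min\{K,L\}}\ \mathbb E_\mu\phi .$$

*At any earlier iterate, the same bound holds with $\mathbb E_\mu\phi+\|\phi\|_\infty\|\mu-\bar m\|_1$ in place of $\mathbb E_\mu\phi$.*

This follows from $\mathbb E_\nu\phi\le R\,\mathbb E_{\bar m}\phi$. Because the bound is multiplicative, it remains informative for rare events such as collisions.

### 3.4 Extension to Gaussian Steps and Parametric Costs

Part (b) covers the kinematic system $x_{t+1}=x_t+v_t$ on a regular grid in the $n$-dimensional unit torus. Take $P(x,y)$ proportional to the wrapped $\mathcal N(0,\sigma^2I)$ density at $y-x$. This density has nonnegative Fourier coefficients. Hence $P$ is positive, and the grid average of the density is at least $1$. Its maximum is at most $(1+1/\sigma)^n$. It follows that $L\le\max\{1,n\log(1+1/\sigma)\}$, however fine the grid.

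Theorem 3.2 also applies to a parametric cost $g(\cdot\,;\theta)$. At a stationary point of the mean parameter update, $\mu$ and $\bar m$ agree on every coordinate of $\nabla_\theta g$. The bound of Corollary 3.3 then holds for every nonnegative $\phi$ in the span of these coordinates and the constants.

## 4 Worst-Case Instances

We consider three questions. Can reversibility be dropped? Is the square root necessary? Is the discrepancy confined to rare states?

**Theorem 4.1.** *In each case below, there is an expert for which (2) has a fixed point with the stated property.*

*(a) For every $K$ and $\epsilon>0$, the lazy walk on a directed triangle admits $R>K-\epsilon$.*

*(b) For all $K,\ell\ge1$, some lazy reversible chain with $\log(1/\pi_{\min})\le\ell$ admits $R\ge c\sqrt{\min\{K,\ell\}}$. Lazy simple random walk on a complete binary tree with $N$ vertices admits $R\ge c\sqrt{\log N}$ for a suitable $K$.*

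*(c) For every $n$ and all sufficiently large $K$, a lazy symmetric walk on $\{0,1\}^n$ admits a set $E$ with $\nu(E)\ge0.99$ and $\mu(E)\le Cn^{-1/4}$.*

*In (b) and (c), the expert is an optimal average-cost controller for some state cost, and training converges to the stated fixed point, up to an additive constant, from every initialization.*

The triangle in (a) is lazy and has uniform $\pi$, so it violates only the reversibility assumption. Part (b) matches Theorem 3.2(a) in both parameters, at a state that may be rarely visited. In (c), the learner spends almost all its time where the expert spends almost none, although its plans match the expert exactly. The constructions are in Appendix C.

## 5 Conclusion

RHIRL matches planned states, and the resulting guarantee for execution depends on time reversibility. In general the loss is a factor of $K$. On lazy reversible systems, the algorithm solves a convex problem and the worst-case loss is $\Theta(\sqrt{\min\{K,\log(1/\pi_{\min})\}})$.

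Our results concern the idealized algorithm of Section 3.1. We have not treated finitely many rollouts, transient behavior, or execution of the mean control. One quantitative question also remains. For sets on which the learner spends a constant fraction of its time, we locate the worst-case exponent of $\log(1/\pi_{\min})$ only between $1/4$ and $1/2$.

## A Gradient Derivation

This section proves Theorem 3.1 and equation (3).

**Reversible chains.** Give a path $(w_1,\dots,w_{2K})$ probability proportional to

$$\pi(w_1)d(w_1)\prod_{i=1}^{2K-1}A(w_i,w_{i+1}).$$

Since $\pi(x)d(x)A(x,y)$ is symmetric, this law is invariant under reversal of the path. Its marginal at position $i$ is $\pi d\,z_{i-1}z_{2K-i}/Z$.

Given $w_K$, the last $K$ states follow the plan (1). Positions $K$ and $K+1$ have the same marginal, so this marginal is stationary for $P_K$ and equals $\nu$. Thus $m_j$ is the marginal at position $K+j$, which proves (3). By reversal, $\bar m$ is the average of all $2K$ marginals. Differentiation gives $\nabla\Phi=\mu-\bar m$.

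The Hessian in direction $\varphi$ is

$$\frac1{2K}\operatorname{Var}\Big(\sum_i\varphi(w_i)\Big)\in\big[0,\ 2K\|\varphi\|_2^2\big].$$

Hence $\Phi$ is convex and $2K$-smooth. It is also invariant under adding constants to $g$.

Suppose that $P$ is positive. Then $\langle\varphi,P\varphi\rangle_\pi\ge(\mathbb E_\pi\varphi)^2$, so $P(x,x)\ge\pi(x)>0$. Every constant path has positive probability, and the Hessian is positive in every nonconstant direction. Keeping only the constant path at a minimizer of $g$ gives

$$\Phi(g)\ge\mu_{\min}(\max g-\min g)+\log\pi_{\min}.$$

The iteration preserves $\sum_xg(x)$. On each such hyperplane, the sublevel sets of $\Phi$ are compact and $\Phi$ is strongly convex on each of them. Existence, uniqueness and linear convergence of gradient descent follow.

**The converse.** We compute the Jacobian at $g=0$. Work on the mean-zero subspace of $L^2(\pi)$, with adjoints taken there. Put

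$$G_k=I+P+\dots+P^{k-1},\qquad B=I-P^*P.$$

On this subspace $P^k\to0$, so $I-P$ and $G_k$ are invertible.

Let $g=-t\varphi$. At $t=0$, the derivative of $P_k(x,y)$ is $P(x,y)[G_k\varphi(y)-PG_k\varphi(x)]$. The derivatives $a_j$ of $m_j/\pi$, with $m_0=\nu$, therefore satisfy

$$a_{j+1}=P^*a_j+BG_{K-j}\varphi,\qquad a_1=a_0 .$$

Solving and summing gives

$$\sum_{j=1}^Ka_j=\Big[G_K^*(I-P^*)^{-1}BG_K+\sum_{k=1}^{K-1}G_k^*BG_k\Big]\varphi .$$

For a gradient field, the operator in brackets is self-adjoint. Then so is $(I-P^*)^{-1}B$, which means $BP=P^*B$. Equivalently,

$$P-P^*=P^*(P-P^*)P.$$

Iterating and using $P^k\to0$ yields $P=P^*$. ∎

## B Theorem 3.2 and Proof

Throughout this section $P$ is positive. For $0\le h\le k$, define the following functions of the state:

$$V_k=\log z_k,\qquad \Lambda_{k,h}=V_{k-h}+V_{k+h}-2V_k,\qquad M_{k,h}=\Lambda_{k,h}+3L .$$

For $k\ge2$, let $\kappa_k=-\Lambda_{k,2}$ be the downward curvature.

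For the $k$-step plan from $x$, let $Y_b$ denote the state when $b$ steps remain, so that $Y_k=x$. Given $Y_b$, the remaining path is the $b$-step plan from $Y_b$. The law of $Y_b$ is $p_b(y)=A^{k-b}(x,y)z_b(y)/z_k(x)$. Consequently,

$$\mathbb E\,\frac{z_{b+i}(Y_b)}{z_b(Y_b)}=\frac{z_{k+i}(x)}{z_k(x)}\qquad(i\ge-b). \tag{4}$$

Applying Cauchy–Schwarz to the cases $i=\pm h$ gives

$$\mathbb E\,e^{\Lambda_{b,h}(Y_b)/2}\le e^{\Lambda_{k,h}(x)/2}\qquad(h\le b\le k). \tag{5}$$

For a law $q$ on pairs, write $q^\top(y,y')=q(y',y)$. Let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Let $\mathrm{JS}(p,q)$ be the entropy of $(p+q)/2$ minus the average of the entropies of $p$ and $q$. The inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ gives

$$4\,\mathrm{JS}(p,q)\ge\sum\frac{(p-q)^2}{p+q}\ge H^2(p,q).$$

### B.1 Sketch

The goal is to bound the curvature $\kappa_k$ by $CM_{k,h}/h^2$. Lemma B.1 shows that $V_k$ is almost convex. Lemma B.2 bounds the time asymmetry of the last $h$ steps of a plan by $10M_{k,h}$. Lemma B.3 turns this into the desired curvature bound, plus a small multiple of the curvature at later states of the plan. Lemma B.4 supplies an initial estimate for lazy chains, and Lemma B.5 reduces the extra term by iteration. We then sum (3).

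### B.2 Proofs

**Lemma B.1 (Convex envelope).** *For each $x$ there is a convex sequence $(U_k)_{k\ge0}$ with $V_k(x)\le U_k\le V_k(x)+L/2$.*

*Proof.* The form $[\varphi,\varphi']=\langle\varphi,P\varphi'\rangle_\pi$ is symmetric and positive semidefinite. Let $\rho_k(y)=A^k(x,y)/\pi(y)$ and $U_k=\frac12\log[\rho_k,\rho_k]$.

Reversibility gives $\rho_{k+1}=d\cdot P\rho_k$, and the map $\varphi\mapsto d\cdot P\varphi$ is self-adjoint for the form. Hence $[\rho_k,\rho_k]=[\rho_{k-1},\rho_{k+1}]$, and Cauchy–Schwarz shows that $U$ is convex. It also gives $z_k(x)=[\rho_k,\mathbf 1]\le e^{U_k}$. Finally, $P(y,y')\le e^L\pi(y')$ gives $[\rho_k,\rho_k]\le e^Lz_k(x)^2$. ∎

The lemma implies the pointwise bounds

$$V_a+V_b\le V_{a+b}+L,\qquad \Lambda_{k,h'}\le\Lambda_{k,h}+L\quad(0\le h'\le h). \tag{6}$$

Taking $h'=0$ shows that $M_{k,h}\ge2L\ge2$ and $\kappa_k\le L$.

**Lemma B.2 (Time asymmetry).** *Let $3\le h\le k$. For the $k$-step plan from $x$, let $r_b$ be the law of $(Y_b,Y_{b-2})$ and let $\sigma_b=H^2(r_b,r_b^\top)$. Then*

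$$\sum_{b=2}^{h-1}\sigma_b\le10\,M_{k,h}(x).$$

*Proof.* Put $n=h-1$. Values $V_i$ without an argument are evaluated at $x$. For a law $q$ on pairs, supported where $A>0$, define

$$\Psi(q)=\sum_{y,y'}q(y,y')\log\frac{A(y,y')}{q(y'\mid y)} .$$

This functional is concave. If $q$ and $q'$ have the same first marginal, then

$$2\Psi\big(\tfrac{q+q'}2\big)=\Psi(q)+\Psi(q')+2\,\mathrm{JS}(q,q').$$

Let $q_b$ be the law of $(Y_b,Y_{b-1})$, and set

$$\bar q=\frac1{2n}\sum_{b=1}^n(q_b+q_b^\top),\qquad D=\sum_{b=1}^{n-1}\mathrm{JS}(q_b,q_{b+1}^\top).$$

Both $q_b$ and $q_{b+1}^\top$ have first marginal $p_b$. Pairing them and using concavity gives

$$2D\le2n\Psi(\bar q)-\sum_{b=1}^n\big[\Psi(q_b)+\Psi(q_b^\top)\big]. \tag{7}$$

*The first term.* Since $\bar q$ is symmetric, it defines a stationary Markov chain whose marginal $\bar p$ is a mixture of $p_0,\dots,p_n$. Jensen's inequality along $n$ steps of this chain gives $n\Psi(\bar q)\le\mathbb E_{\bar p}V_n(\cdot)$. By (6), Jensen's inequality and (4), for every $b\le n$,

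$$\mathbb EV_n(Y_b)\le\mathbb E[V_{b+n}(Y_b)-V_b(Y_b)]+L\le V_{k+n}-V_k+L .$$

Therefore $n\Psi(\bar q)\le V_{k+n}-V_k+L$.

*The sum.* We have $\Psi(q_b)=\mathbb E[V_b(Y_b)-V_{b-1}(Y_{b-1})]$. Put

$$\Theta_b=\mathbb E\log\frac{p_b(Y_b)}{\pi(Y_b)d(Y_b)} .$$

Symmetry of $\pi(y)d(y)A(y,y')$ gives $\Psi(q_b^\top)-\Psi(q_b)=\Theta_{b-1}-\Theta_b$. The sum in (7) thus equals $2\,\mathbb EV_n(Y_n)+\Theta_0-\Theta_n$.

*The boundary terms.* Since $A^{k-n}(x,y)\le e^L\pi(y)d(y)z_{k-h}(x)$,

$$\Theta_n\le L+V_{k-h}+\mathbb EV_n(Y_n)-V_k .$$

Next let $\varphi=p_0/\pi$. Symmetrization with AM–GM, positivity of $P$, and Jensen's inequality give, in that order,

$$\frac{z_{k+1}(x)}{z_k(x)}=\langle\varphi,Pd\rangle_\pi\ge\big\langle\sqrt{\varphi d},P\sqrt{\varphi d}\big\rangle_\pi\ge\big(\mathbb E_\pi\sqrt{\varphi d}\big)^2\ge e^{-\Theta_0}.$$

Finally, (4) with $b=n$ and $i=-n$ gives $\mathbb EV_n(Y_n)\ge V_k-V_{k-n}$.

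*Conclusion.* Substituting these estimates into (7),

$$2D\le2V_{k+n}+V_{k+1}+V_{k-n}+V_{k-h}-5V_k+3L .$$

The five offsets $n,n,1,-n,-h$ lie in $[-h,h]$ and sum to zero. Lemma B.1 therefore gives

$$2D\le\tfrac52\big(\Lambda_{k,h}(x)+L\big)+3L\le\tfrac52M_{k,h}(x).$$

Given $Y_b$, the states $Y_{b+1}$ and $Y_{b-1}$ are independent. For any two laws, $H^2(p\otimes q,q\otimes p)\le2H^2(p,q)$. By convexity of $H^2$,

$$\sigma_{b+1}\le2H^2(q_b,q_{b+1}^\top)\le8\,\mathrm{JS}(q_b,q_{b+1}^\top).$$

Summing over $1\le b\le n-1$ proves the lemma. ∎

**Lemma B.3 (Uncertainty relation).** *Let $h\ge16$ be a power of two, let $k\ge h$, and put $M=M_{k,h}(x)$. For the $k$-step plan from $x$, define*

$$\eta=\max_{h/2\le b<h}\big(\mathbb E\,[\kappa_b(Y_b)_+]^2\big)^{1/2}.$$

*Then $\kappa_k(x)\le C\big(M/h^2+\eta\sqrt{M/h}\big)$.*

*Proof.* We may assume $\kappa:=\kappa_k(x)>0$. For $2\le b\le k$, put

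$$\ell_b=V_b-V_{b-2},\qquad \xi_b(y,y')=\ell_{b+2}(y)-\ell_b(y'),$$

$$u_b=\mathbb E\kappa_b(Y_b),\qquad \Delta_b=\mathbb E_{r_b}\xi_b .$$

Note that $\ell_b(y)-\ell_b(y')=\kappa_b(y)+\xi_b(y,y')$. By (5) and Jensen's inequality, $u_b\ge\kappa$.

Apply (4) to the plan from $Y_b$, two steps later. The shift $i=2$ gives $\mathbb E_{r_b}e^{-\xi_b}=1$. Hence $\Delta_b=\mathbb E_{r_b}\psi(\xi_b)\ge0$, where $\psi(t)=e^{-t}-1+t$. For $b\ge4$, the shift $i=-2$ and Jensen's inequality give $\mathbb E\ell_{b-2}(Y_{b-2})\ge\mathbb E\ell_b(Y_b)$. Therefore

$$u_{b-2}\ge\mathbb E[\ell_b(Y_b)-\ell_b(Y_{b-2})]=u_b+\Delta_b . \tag{8}$$

The symmetric measure $\min\{r_b,r_b^\top\}$ contributes nothing to the expectation in (8). With $J=(r_b-r_b^\top)_+$, we obtain

$$u_b+\Delta_b=\sum_{y,y'}J(y,y')\big[\kappa_b(y)+\xi_b(y,y')\big].$$

Here $0\le J\le r_b$. Moreover $\sum J^2/r_b\le2\sigma_b$, because $J\le2\sqrt{r_b}\,\big(\sqrt{r_b}-\sqrt{r_b^\top}\big)$ wherever $J>0$.

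For $t\ge0$ we have $\psi(t)\ge t^2/(2+t)$. It follows that $t\le\psi(t)+\sqrt{2\psi(t)}$ for every real $t$. Apply this to $\xi_b$, use Cauchy–Schwarz, and cancel $\Delta_b$ from both sides. For $h/2\le b<h$, the result is

$$u_b\le\eta\sqrt{2\sigma_b}+2\sqrt{\sigma_b\Delta_b}. \tag{9}$$

Put $\sigma=80M/h$. There are $h/4$ even integers in $[h/2,h)$. By Lemma B.2, at least $h/8$ of them satisfy $\sigma_b\le\sigma$. Call these *good*.

If $\kappa\le2\eta\sqrt{2\sigma}$, we are done. Otherwise (9) gives $\Delta_b\ge u_b^2/(16\sigma)$ for each good $b$. By (8) and $u_b\le\eta$,

$$\frac1{u_b}-\frac1{u_{b-2}}\ge\frac1{16\sigma+u_b}\ge\frac1{16\sigma+\eta}.$$

For the other even $b$, the left side is nonnegative. Telescoping gives $1/\kappa\ge(h/8)/(16\sigma+\eta)$. Thus $\kappa\le128\sigma/h+8\eta/h$, which implies the claim. ∎

**Lemma B.4 (Lazy chains).** *Suppose that $P$ is lazy, and put $s_k=V_k-V_{k-1}$. At every state, $s_{k+1}\ge s_k-\log2$ for $k\ge1$. Moreover, for $1\le i,h\le k$,*

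$$\frac{\sqrt{z_{k-i}z_{k+i}}}{z_k}\ge1-\frac{Ci^2}h-C\,3^{-h/2}e^{\Lambda_{k,h}/2}. \tag{10}$$

*Proof.* Under the $k$-step plan, $z_{k+1}/z_k\ge\frac12\mathbb Ed(Y_0)$ and $z_{k-1}/z_k=\mathbb E[1/d(Y_0)]$. Jensen's inequality proves the first claim.

Write $P=(I+P')/2$. Mark each step as a *hold* or a *move*, according to which summand it uses. Let $N$ be the number of holds in the marked plan.

Group paths by their sequence $\gamma=(y_0,\dots,y_n)$ of moves. Then $z_k=\sum_\gamma w_\gamma S_{k-n}(\gamma)$, where $w_\gamma\ge0$ does not depend on $k$. Here $S_m$ is the complete homogeneous symmetric polynomial of degree $m$ in the numbers $d(y_t)/2$, and $S_m=0$ for $m<0$.

We use the classical identity $m!\,S_m=\mathbb E\big(\sum_tE_t\,d(y_t)/2\big)^m$, where the $E_t$ are independent standard exponentials. It shows that $m!\,S_m$ is log-convex. For $m\ge i$,

$$S_{m-i}S_{m+i}\ge S_m^2\prod_{t=1}^i\Big(1-\frac i{m+t}\Big)\ge S_m^2\Big(1-\frac{i^2}{m+1}\Big)_+ .$$

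The outer inequality is trivial for $0\le m<i$. Cauchy–Schwarz over $\gamma$ now gives, for any $\epsilon>0$,

$$\frac{\sqrt{z_{k-i}z_{k+i}}}{z_k}\ge\mathbb E\Big(1-\frac{i^2}{N+1}\Big)_+\ge1-\frac{i^2}{\epsilon h}-\Pr(N\le\epsilon h).$$

It remains to bound the probability. Let $\Omega$ be the set of marked $h$-step paths from a state $y$ with at most $\epsilon h$ holds. For $\omega\in\Omega$, let $p(\omega)$ be its passive probability and $W(\omega)$ the product of $d$ over its $h$ successive states. Put $\beta=\sum_{t\le\epsilon h}\binom{2h}t$. Then $p(\Omega)\le2^{-h}\beta$.

Distribute $h$ extra holds after the steps of $\omega$, in all $\binom{2h-1}h$ ways. Each position receives one hold on average. By AM–GM, the resulting paths have total weight at least $\binom{2h-1}h2^{-h}p(\omega)W(\omega)^2$. Each marked path of length $2h$ arises at most $\beta$ times, since its origin is determined by specifying which holds are old. Hence

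$$\Big(\sum_\Omega pW\Big)^2\le p(\Omega)\sum_\Omega pW^2\le\frac{\beta^2z_{2h}(y)}{\binom{2h-1}h}\le C\,3^{-h}z_{2h}(y),$$

provided that $\epsilon$ is a small absolute constant.

The $h$-step plan from $y$ therefore has at most $\epsilon h$ holds with probability at most $C3^{-h/2}e^{\Lambda_{h,h}(y)/2}$. Apply this at $y=Y_h$ and use (5). ∎

**Lemma B.5 (Curvature).** *Put $\omega_h=1/h$ if $P$ is lazy, and $\omega_h=L$ otherwise. For every integer $p\ge0$, there are $\delta_p,C_p>0$, depending only on $p$, with the following property. If $h$ is a power of two, $k\ge h$, and $M=M_{k,h}(x)\le\delta_ph$, then*

$$\kappa_k(x)\le C_p\big(M/h^2+\omega_h(M/h)^{p/2}\big).$$

*Proof.* Since $M\ge2$, the hypothesis forces $h\ge2/\delta_p$.

For $p=0$ and a chain that is not lazy, use $\kappa_k\le L$. For a lazy chain and small $\delta_0$, inequality (10) with $i=2$ gives $e^{-\kappa_k/2}\ge1-C/h\ge1/2$. Thus $\kappa_k\le4C/h$.

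Assume the claim for $p$, and take $\delta_{p+1}=\min\{\delta_p,1\}/8$. For $h/2\le b<h$, put $M'=M_{b,h/2}(Y_b)$. By (5) and (6),

$$\mathbb Ee^{M'/2}\le e^{(M+L)/2}\le e^M .$$

This has two consequences. First, $\mathbb E(M')^r=O_r(M^r)$ for every $r\ge0$. Second, $\Pr(M'>\delta_ph/2)\le e^{-\delta_ph/8}$.

On the event $M'\le\delta_ph/2$, apply the induction hypothesis to $\kappa_b(Y_b)$. On its complement use $\kappa_b\le L\le h$. Since $\omega_{h/2}\le2\omega_h$,

$$\eta\le O_p\big(M/h^2+\omega_h(M/h)^{p/2}\big)+he^{-\delta_ph/16}.$$

The last term is $O_p(M/h^2)$. Lemma B.3 and $M\le h$ give the claim for $p+1$. ∎

**Proof of Theorem 3.2.** Fix $x$, evaluate all functions there, and put $F(j)=z_{K-j}z_{K-1+j}$. By (3),

$$\frac{\nu(x)}{\bar m(x)}=\frac{KF(1)}{\sum_{j=1}^KF(j)} . \tag{11}$$

For $1\le i<K$ we also have

$$F(i)F(i+1)=F(1)^2\exp(\Lambda_{K,i}+\Lambda_{K-1,i}). \tag{12}$$

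Since $R\le K$, we may assume that $K$ exceeds a large absolute constant.

*Step 1: lazy chains satisfy $R\le C\sqrt K$.* If $F(K)>KF(1)$, then (11) is at most $1$. Otherwise put $h=K-1$. Direct expansion gives

$$\Lambda_{K,h}=\log\frac{F(K)}{F(1)}+s_1-s_K,\qquad \Lambda_{K-1,h}=\log\frac{F(K)}{F(1)}+s_K-s_{2K-1}.$$

By Lemma B.4, both are at most $\log K+h\log2$. For $k\in\{K-1,K\}$, the last error term in (10) is then at most $C\sqrt K(2/3)^{h/2}$. The right side of (10) is thus at least $1/2$ for $1\le i\le c\sqrt K$. By (12) and AM–GM, $F(i)+F(i+1)\ge F(1)/2$ for these $i$. Summing proves the claim.

*Step 2: $R\le C\sqrt L$ when $K\ge C_0L$,* under either hypothesis of the theorem. Here $C_0=96/\delta_8$.

If $F(j)\ge F(1)$ for all $j\in[K/2,K]$, then (11) is at most $2$. Otherwise choose $j\in[K/2,K]$ with $F(j)<F(1)$. On the interval $I=[K-j,K-1+j]$, let $\Gamma$ be the chord of $U$ minus $U$. This function is concave and nonnegative, and Lemma B.1 gives

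$$\Gamma(K-1)+\Gamma(K)=U_{K-j}+U_{K-1+j}-U_{K-1}-U_K\le L .$$

By concavity, $\Gamma(t)+\Gamma(2K-1-t)\le L$ for all $t\in I$. Hence $\Gamma\le L$. Whenever $[k-h,k+h]\subseteq I$, it follows that $\Lambda_{k,h}\le3L$ and $M_{k,h}\le6L$.

Choose a power of two $h\in(K/16,K/8]$. The inclusion holds for all $|k-K|\le K/4$, and $6L\le\delta_8h$. Lemma B.5 with $p=8$ gives

$$\kappa_k\le C\big(L/K^2+\omega_h(L/K)^4\big)\le C'L/K^2\qquad(|k-K|\le K/4).$$

The last inequality uses $\omega_h=1/h$ in the lazy case, and $K\ge L^2$ otherwise.

For $k\in\{K-1,K\}$ and $1\le i\le K/(10\sqrt L)$, summing second differences gives

$$-\Lambda_{k,2i}=\sum_{|t|<i}(i-|t|)\,\kappa_{k+2t}\le C'Li^2/K^2\le C'.$$

By (12), $F(2i)+F(2i+1)\ge cF(1)$. Summing over $i$ yields $\sum_jF(j)\ge cKF(1)/\sqrt L$, which proves the claim.

*Step 3: the range $K<C_0L$.* For a lazy chain, Step 1 gives $R\le C\sqrt{C_0L}$. Under hypothesis (b), $L^2\le K<C_0L$ forces $K<C_0^2$, and $R\le K$ suffices. ∎

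## C Construction Details

This section proves Theorem 4.1. In each case we choose $g$ and set $\mu=\bar m$, so that $g$ is a fixed point.

**The experts.** On the directed triangle, the expert advances from $x$ with probability $\mu_{\min}/(2\mu(x))$ and otherwise stays. Its stationary distribution is $\mu$.

For a lazy reversible chain, apply Theorem 3.1 with horizon $1$. It gives $w>0$ such that the policy $P(x,y)w(y)/Pw(x)$ has stationary distribution $\mu$. For the state cost $\log(Pw/w)$, the matrix $A$ has the positive eigenvector $Pw$ with eigenvalue $1$, and this policy is the corresponding Doob transform. It therefore minimizes the long-run average of state cost plus KL control cost [11]. Convergence of training follows from Theorem 3.1 with horizon $K$.

**Part (a).** On $\mathbb Z/3\mathbb Z$, let $P(x,x)=P(x,x+1)=1/2$. Take $d=(1,\delta,s)$, and let $\delta\to0$ with $s$ and $K$ fixed.

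Every $z_k(x)$ has a positive limit. Hence any plan is at state $1$ at a given positive time with probability $O(\delta)$. In particular, $\nu(1)=O(\delta)$. Flow balance gives $\nu(2)P_K(2,0)=\nu(1)P_K(1,2)$, and $P_K(2,0)$ has a positive limit. Thus $\nu(2)=O(\delta)$ as well. Consequently,

$$m_j(1)=\frac{A^j(0,1)\,z_{K-j}(1)}{z_K(0)}+O(\delta^2)=\delta\,2^{K-j}z_{K-j}(1)+O(\delta^2).$$

At $\delta=0$, the quantity $2^iz_i(1)$ equals $1$ for $i=0$ and $s+\dots+s^i$ for $i\ge1$. Letting $\delta\to0$ and then $s\to\infty$ gives $m_j(1)/m_1(1)\to0$ for every $j\ge2$. Hence $\nu(1)/\bar m(1)\to K$.

**Part (b).** Since $R\ge1$, we may assume $n=\lfloor\min\{K/12,\ell-1\}\rfloor\ge64$. On $\{0,\dots,n\}$, let the chain move up with probability $2p$ and down with probability $p$, holding otherwise and whenever the move is unavailable. For $0<p\le1/6$ it is lazy and reversible. Also $\pi(i)\propto2^i$, so $\log(1/\pi_{\min})\le\ell$.

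Let $\tau$ be the passive hitting time of $n$ from $0$. It is a sum of $n$ independent passage times, each of mean at least $1/(2p)$. Each is stochastically dominated by the corresponding passage time on $\mathbb Z$. By Wald's identities, the latter has mean $1/p$ and variance at most $3/p^2$. Therefore

$$\frac n{2p}\le\mathbb E\tau\le\frac np,\qquad \operatorname{sd}(\tau)\le\frac{2\sqrt n}p .$$

The probability $\Pr(\tau>K)$ is at most $1/2$ at $p=1/6$ and tends to $1$ as $p\to0$. Choose $p$ so that it equals $1/2$. Then $K$ is a median of $\tau$, so $\mathbb E|\tau-K|\le\operatorname{sd}(\tau)$. This gives $K\ge n/(4p)$, and hence $\operatorname{sd}(\tau)\le8K/\sqrt n$.

Set $g=0$ except at $n$, and let $g(n)\to\infty$. Then $z_k(0)\to\Pr(\tau>k)$. In the limit, at $x=0$,

$$F(1)\ge\frac14,\qquad \sum_{j=1}^KF(j)\le\sum_{j\ge1}\Pr(\tau>K-1+j)=\mathbb E(\tau-K)_+\le\frac{8K}{\sqrt n}.$$

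By (11), $R\ge\sqrt n/33$ for a sufficiently large finite value of $g(n)$.

For the binary tree of depth $n\ge2$, put the large cost on the leaves and take $x$ to be the root. Until a leaf is hit, the depth follows the chain above with $p=1/6$, except that it leaves the root faster. Thus $\operatorname{sd}(\tau)\le12\sqrt n$. Choose $K+1$ to be an integer median of $\tau$. Then $K\ge n-1$, and in the limit $F(1)\ge1/4$ and $\sum_jF(j)\le12\sqrt n+1$. Again $R\ge c\sqrt n$.

**Part (c).** For $K\ge2n$, let $P$ move to each neighbor in $\{0,1\}^n$ with probability $1/K$ and hold otherwise. Take $g(x)=|x|/K$, where $|x|$ is the Hamming weight. As $K\to\infty$, uniformly for $t\in[0,2]$,

$$z_{\lfloor tK\rfloor}(x)\to\prod_{i=1}^nu_t(x_i),\qquad u_t=\exp\left(t\begin{pmatrix}-1&1\\1&-2\end{pmatrix}\right)\mathbf 1 .$$

Diagonalizing the matrix gives constants $a_0,a_1$ with

$$e^3u_{1-t}(0)u_{1+t}(0)=a_0-\tfrac25\cosh(\sqrt5\,t),\qquad e^3u_{1-t}(1)u_{1+t}(1)=a_1+\tfrac25\cosh(\sqrt5\,t).$$

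By (3), as $j/K\to t\in[0,1]$, the law $m_j$ converges to the product of $n$ Bernoulli$(\theta_t)$ laws, where $\theta_t-\theta_0\ge ct^2$. Thus $\nu$ converges to the law at $t=0$, and $\bar m$ converges to the average of these laws over $t\in[0,1]$.

Let $E=\{x:\big||x|-n\theta_0\big|\le10\sqrt n\}$. By Chebyshev's inequality, its probability is at least $399/400$ at $t=0$ and at most $\min\{1,C/(nt^4)\}$ for $t>0$. The latter bound integrates to $O(n^{-1/4})$. Hence $\nu(E)\ge0.99$ and $\mu(E)\le Cn^{-1/4}$ for all sufficiently large $K$. ∎
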